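# Playing Against Opponents That Change Their Minds: The Complexity of Color-Restricted Team Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A color-restricted agent in a graph game must move consistently with one of $k$ known memoryless strategies, called colors. Asta and Avni showed that reachability games against one such opponent are in NP even if she can reset her color. They also showed that the problem is in P when both players are restricted and neither can reset. We determine how far these bounds extend, for pure strategies and parity objectives. A second resetting opponent makes the problem EXPTIME-complete. Against a fixed number $m$ of resetting opponents, the worst-case memory requirement is $2^{(m-1)k}$ up to polynomial factors. The symmetric game in which both players can reset is complete for $\mathrm{P}^{\mathrm{NP}}$. More generally, for every two fixed teams of unrestricted, restricted, and resetting agents, we show that the problem is in P or is complete for one of NP, coNP, $\mathrm{P}^{\mathrm{NP}}$, PSPACE, and EXPTIME. All lower bounds hold for reachability. When the number of priorities is unbounded, two of the upper bounds use the recent polynomial-time algorithm for $\ell_\infty$-contractions.

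**Keywords:** Graph games · parity games · partial-information games · polynomial hierarchy

## 1 Introduction

In reactive synthesis [10], a controller is obtained as a winning strategy in a graph game against the environment. Asta and Avni [1] proposed *color-restricted adversary* (CRA) games for environments whose possible behaviors are known in advance. The opponent has $k$ memoryless strategies, her *colors*. Each of her moves rules out the colors that would have moved differently, and at least one color must survive.

A game with $n$ vertices has about $n2^k$ configurations, yet deciding its winner is only NP-complete. The reason is that a fixed controller meets at most $2k-1$ sets of surviving colors. Two variants in [1] are also solved without exponential blow-up. Reachability games stay in NP if the opponent has *reset edges* that restore her colors. Parity games are in P if both players are restricted and there are no resets. Games with several restricted agents are the first direction for future work in [1].

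**A shared warehouse.** In the application of [1], a color is the route of a robot to a package, and a reset is a new delivery order. A warehouse usually contains several robots, and they receive orders at different times. The robot that we control may itself be limited to a library of routes. We ask which of these features can be combined without losing the low complexity of CRA games.

*Team games.* Each player controls a team of agents of three types:

- U: an *unrestricted* agent;
- F: a color-restricted agent that never resets, which we call *fixed*;
- C: a color-restricted agent that may have reset edges, which we call *changing*.

We write, for example, U|CC for one unrestricted agent playing against two changing ones. The three models above are U|F, U|C, and F|F. Throughout, the teams are not part of the input and strategies are pure.

**Example 1.** Suppose that Player 2 has colors $\{*,0,1\}$. Player 1 picks a bit $\beta$ and moves to a vertex at which the edge colored $1-\beta$ loses for her. She takes the other edge and thereby gives up $1-\beta$. Later, he can prove which bit he picked by offering her a winning edge colored $1-\beta$, which she can no longer take. Her colors thus act as a write-once memory, and a reset erases it. If Player 1 is also restricted, he needs resets in order to make many independent choices. Writing into her memory then erases his own.

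*Several changing opponents.* We show that U|CC is EXPTIME-complete (Theorem 1). The agents cannot read each other's colors, but Player 1 can be forced to copy information faithfully from one to the other. We also find the analogue of the $2k-1$ bound. Against a fixed number $m$ of changing opponents, $2^{(m-1)k}$ memory states are sufficient and sometimes necessary, up to polynomial factors (Proposition 1).

*A symmetric game with resets.* Our main result is that C|C is $\mathrm{P}^{\mathrm{NP}}$-complete (Theorem 2). Combining the two variants of [1] therefore gives a problem that is in neither NP nor coNP, unless these classes coincide. The upper bound is the less expected half. The game has two erasable memories and unboundedly many alternations, and still it stays at the second level of the polynomial hierarchy. Giving either player one additional unrestricted agent makes it EXPTIME-complete.

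*Variants.* Theorem 3 settles all remaining teams, as summarized in Table 1. In particular, if Player 2 has only fixed agents, then the NP bound survives for every team of Player 1.

| Team 1 \ Team 2 | F | U | C | UF | CF | UC, UCF | CC… |
|---|---|---|---|---|---|---|---|
| **F** | P | coNP | coNP | coNP | coNP | coNP | coNP |
| **U** | NP | P | NP | PS | PS | PS | EXP |
| **C** | NP | coNP | $\mathrm{P}^{\mathrm{NP}}$ | PS | PS | EXP | EXP |
| **UF** | NP | PS | PS | PS | PS | PS | EXP |
| **CF** | NP | PS | PS | PS | PS | EXP | EXP |
| **UC, UCF** | NP | PS | EXP | PS | EXP | EXP | EXP |
| **CC…** | NP | EXP | EXP | EXP | EXP | EXP | EXP |

**Table 1.** Deciding whether Player 1 wins. PS is PSPACE, EXP is EXPTIME, and CC… is any team with at least two changing agents. Entries other than P denote completeness. Repeating U or F within a team does not change the entry.

*Related work.* The entries U|F and F|F, and the entry U|C for reachability, are from [1]. The PSPACE-hardness construction given there for generalized CRA games can be read as a U|UF game. Our gadgets build on its idea of making the opponent shed colors.

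Games of imperfect information are EXPTIME-hard in general [12, 2]. Those reductions use transitions that update the hidden state, whereas a color can only be kept or chosen anew. Multi-environment MDPs [11] have a single hidden parameter that never changes. Almost-sure reachability for them is PSPACE-complete and can require exponential memory [14].

The closest $\mathrm{P}^{\mathrm{NP}}$-completeness result that we know concerns model checking ATL on alternating transition systems [8], where both the number of agents and the formula are part of the input. We borrow from [8] the device of challenging a claimed oracle answer. Our upper bound ends with the classical passage from parity to discounted games [7, 15]. For unboundedly many priorities, it then uses OpenAI's algorithm for $\ell_\infty$-contractions, as presented by Fearnley [6]. That algorithm also gives the entry U|U, which is ordinary parity games. No other entry depends on it.

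## 2 Color-Restricted Team Games

A *line-up* specifies a nonempty finite team of agents for each of the two players. Agents of types F and C are *restricted*, and agents of types U and C are *active*.

An arena is a finite directed graph $\langle V,E\rangle$ without dead ends, possibly with parallel edges. Each vertex, together with its outgoing edges, belongs to an agent. A restricted agent $a$ has a nonempty set $K_a$ of colors. Each edge $e$ of $a$ is either *colored* by a nonempty set $l(e)\subseteq K_a$ or, only if $a$ is changing, is a *reset edge*. If a vertex of $a$ has colored edges, then their labels partition $K_a$. Labels are listed explicitly.

We write $n=|V|$, $k=\max_a|K_a|$, and $m$ for the number of restricted agents. The line-up is fixed, so $m$ is a constant.

*Objectives.* Each vertex has a priority in $\{0,\dots,d\}$, where we may assume $1\le d\le n+1$. Player 1 wins an infinite path iff the largest priority that occurs infinitely often is odd. Reachability is the special case in which the targets are sinks of priority 1 and all other priorities are 0.

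*Semantics via the explicit game.* As in the symmetric game of [1], agents commit to their colors gradually. A *configuration* $\langle v,(L_a)_a\rangle$ consists of a vertex and a nonempty set $L_a\subseteq K_a$ for each restricted agent. It is *fresh* if all the sets are full.

The player whose agent $a$ owns $v$ chooses an available edge $e$ out of $v$.

- If $a$ is unrestricted, then $e$ is available and no set changes.
- A colored edge is available iff $L_a\cap l(e)\ne\emptyset$. It replaces $L_a$ by this intersection.
- A reset edge is always available. It replaces $L_a$ by $K_a$ and leaves the other sets alone.

This defines a finite turn-based parity game $\tilde G$. The decision problem is whether Player 1 wins from the fresh configuration at a given vertex.

*Strategies.* Finite parity games are positionally determined [5]. That is, every position is winning for one of the players, and each player has a positional strategy that wins from all of his or her winning positions. Since $\tilde G$ has at most $n2^{mk}$ configurations, it can be solved in time $(n2^{mk})^{O(d)}$. Thus every line-up is in EXPTIME.

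Exchanging the teams and adding 1 to all priorities complements the problem. We refer to this as *duality*. In our reductions there are sinks $s_1$ and $s_2$, and the winner, say Player $i$, can force the token into $s_i$. Duality therefore also applies to our lower bounds for reachability.

The following is a coarse multi-agent version of the counting argument in [1].

**Lemma 1.** *Let $m\ge1$ and $B=mnk^{m+1}$.*

*(a) A path of $\tilde G$ without resets visits at most $mkn$ distinct configurations.*

*(b) Suppose that there are no unrestricted agents, or that positional choices have been fixed for them. Then at most $B$ configurations are reachable from any given configuration without resets.*

*Proof.* Without resets the sets only shrink, so the tuple $(L_a)_a$ takes at most $mk$ values. This gives (a).

For (b), take a finite path without resets and pick a color $g_a$ from each set in its last configuration. Every edge of $a$ on the path carries $g_a$. The path is therefore a prefix of the unique maximal path on which each $a$ follows $g_a$. There are at most $k^m$ such maximal paths, and (a) applies to each. ∎

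## 3 Playing Against Several Changing Opponents

This section establishes the following theorem and then determines the memory that Player 1 needs.

**Theorem 1.** *Suppose that each team has an active agent, and that there are at least three active agents in total, at least two of which are changing. Then deciding whether Player 1 wins is EXPTIME-complete. Hardness holds for reachability. In particular, this applies to* U|CC *and* UC|C.

Only hardness remains to be shown. We first describe the gadgets used in all our reductions.

**Free choices.** An active agent can choose freely between two continuations. A changing agent does so by crossing a reset edge to a vertex with two colored edges. Larger choices are trees of binary ones.

**Exits.** The gadget $\mathrm{exit}(a,g,u)$ is a vertex of $a$ with two edges. One is colored $\{g\}$ and leads to $u$. The other carries all remaining colors and *continues* to the next gadget. The edge to $u$ is available iff $g\in L_a$. Continuing removes $g$ from $L_a$ and has no other effect.

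**Registers.** To use $a$ as a register for a set $X$ of Boolean variables, let
$$K_a=\{*\}\ \cup\ (X\times\{0,1\})\ \cup\ \{\hat x: x\in X\}.$$
A register is used starting from a full set, and only through exits with $g\neq *$. Continuing is therefore always possible. For an agent $a$ in Team $i$, define
$$\begin{aligned}
\mathrm{write}(a,x,\beta)&=\mathrm{exit}(a,(x,1-\beta),s_{3-i}),\\
\mathrm{assert}(a,x,\beta)&=\mathrm{exit}(a,(x,1-\beta),s_i),\\
\mathrm{challenge}(a,x,u)&=\mathrm{exit}(a,\hat x,u).
\end{aligned}$$

We say that $a$ *stores* an assignment $\alpha$ if $L_a\cap(X\times\{0,1\})=\{(x,\alpha(x)):x\in X\}$. At a write, Player $i$ must continue or lose. Hence, after one write for each variable, $a$ stores the written assignment. If $a$ stores $\alpha$, then $\mathrm{assert}(a,x,\beta)$ has no effect when $\beta=\alpha(x)$, and otherwise lets Player $i$ win at once.

**Tests.** Let $\varphi$ be a CNF formula with nonempty clauses, and let $w$ be an active agent of the team opposite to $a$. In $\mathrm{test}(w,a,\varphi)$, the clauses are handled one after another. For each clause, $w$ chooses one of its literals, say "$x=\beta$", and $\mathrm{assert}(a,x,\beta)$ follows.

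Suppose that $a$ stores $\alpha$. If $\alpha\models\varphi$, then $w$ can force the token through the test without changing $L_a$. Otherwise $w$ must choose a false literal, and the team of $a$ wins at the first one.

**Lemma 2.** *Under the assumptions of Theorem 1, reachability games are EXPTIME-hard.*

*Proof.* We reduce from a formula game in the style of [13]. It is given by CNF formulas $\varphi_0,\varphi_1$ over $X=\{x_1,\dots,x_r\}$ and $Y=\{y_1,\dots,y_r\}$, and an initial position in $\{0,1\}^r$. In position $\xi$, Refuter picks $\beta\in\{0,1\}$, and Prover picks $\eta\in\{0,1\}^r$ such that $\varphi_\beta(\xi,\eta)$ holds. Prover loses if there is no such $\eta$, and wins if $\eta_1=1$. Otherwise $\eta$ is the next position.

This game is EXPTIME-hard even when all its plays are finite. Indeed, by [3], every language in EXPTIME is decided by an alternating polynomial-space machine that halts on every branch. We may assume that binary universal steps alternate with existential steps. A position encodes an acceptance flag, a machine configuration, and the auxiliary variables needed to express two machine steps in CNF.

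*Choice of agents.* We need distinct agents $w,a,b$ such that $w$ is active, $a$ and $b$ are changing, and $w$ and $a$ are on opposite teams. Take two changing agents. If they are on the same team, call them $a$ and $b$, and take $w$ from the other team. Otherwise, let $w$ be a third active agent, let $a$ be the one of the two that opposes $w$, and let $b$ be the other. By duality, assume that $w$ is in Team 1. The remaining agents own no vertices.

*Reading $b$.* Agent $a$ is a register for $X\cup Y$, and $b$ is a register for $X$. We define a gadget $\mathrm{verify}(x,\gamma)$ according to the team of $b$.

- If $b$ is in Team 2, the gadget is $\mathrm{assert}(b,x,\gamma)$.
- If $b$ is in Team 1, the gadget is $\mathrm{challenge}(a,x,u)$, where $u$ is $\mathrm{exit}(b,(x,\gamma),s_1)$ with continuation $s_2$.

Suppose that $b$ stores $\xi$ and $\hat x\in L_a$. If $\gamma\ne\xi(x)$, then Player 2 can force $s_2$. If $\gamma=\xi(x)$, then either Player 1 can force $s_1$, or the game continues and at most $\hat x$ has been removed.

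*The arena.* The game first writes the initial position into $b$. It then repeats the following round.

1. Agent $a$ chooses $\beta$ and then resets. The bit $\beta$ is kept in the vertex.
2. For each $x\in X$, agent $w$ chooses a bit $\gamma$, and then $\mathrm{verify}(x,\gamma)$ and $\mathrm{write}(a,x,\gamma)$ follow.
3. For each $y\in Y$, agent $w$ chooses a bit $\gamma$, and then $\mathrm{write}(a,y,\gamma)$ follows.
4. The gadget $\mathrm{test}(w,a,\varphi_\beta)$ is played.
5. Agent $b$ resets. For $j=1,\dots,r$, agent $w$ chooses a bit $\gamma$, and then $\mathrm{assert}(a,y_j,\gamma)$ and $\mathrm{write}(b,x_j,\gamma)$ follow. When $j=1$ and $\gamma=1$, the assertion continues directly to $s_1$.

The arena has polynomial size.

*Correctness.* Consider a round that starts with $b$ storing $\xi$. Call Player 1 *honest* in this round if he copies $\xi$ in Step 2, writes a legal move $\eta$ in Step 3, selects true literals in Step 4, and copies $\eta$ in Step 5. By honest play he ensures that either $s_1$ is reached, or $\eta_1=0$ and the next round starts with $b$ storing $\eta$. Any dishonest choice lets Player 2 force $s_2$ within the round.

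If Prover wins, then Player 1 follows Prover's strategy honestly and reaches $s_1$. If Refuter wins, then Player 2 follows Refuter's strategy in Step 1 and punishes any dishonest choice. Prover eventually has no legal move, so she reaches $s_2$. ∎

We turn to memory. A finite-memory strategy is a deterministic finite-state machine that reads the edges traversed in the arena and outputs moves.

**Proposition 1.** *Consider one unrestricted agent against $m$ changing agents with $k$ colors each.*

*(a) Every positional strategy of Player 1 in $\tilde G$ reaches at most $mnB\cdot2^{(m-1)k}$ configurations. Hence this many memory states suffice whenever he wins.*

*(b) For $m\ge2$ and even $k\ge 2$, there is a reachability game with $O(mk^2)$ vertices that Player 1 wins, in which every winning strategy needs at least*
$$\binom{k}{k/2}^{m-1}\ \ge\ \frac{2^{(m-1)k}}{(k+1)^{m-1}}$$
*memory states.*

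*Proof.* (a) Initially, and immediately after every reset, some agent has a full set. There are at most $mn2^{(m-1)k}$ such configurations. Apply Lemma 1(b) to each of them.

(b) Call the opponents $b_1,\dots,b_m$. A *selection* consists of $k/2$ colors of each of $b_1,\dots,b_{m-1}$. An active agent can make a selection by scanning the colors in order, with the number selected so far kept in the vertex.

In the first stage, $b_m$ makes a selection, and each selected color $g$ of $b_j$ is followed by $\mathrm{exit}(b_j,g,s_1)$. All selections lead to a common vertex $v$. In the second stage, Player 1 makes a selection, and each selected color is followed by $\mathrm{exit}(b_j,g,s_2)$. The second stage continues to $s_1$.

Player 1 wins by repeating the first selection. Any other selection contains a surviving color, which lets Player 2 move to $s_2$.

Suppose that a winning strategy is in the same memory state at $v$ after two selections $D\ne D'$. After $D$, it selects $D$ and all exits are passed. After $D'$, it behaves in the same way until it selects a color of $D\setminus D'$, and then it loses. Thus distinct selections lead to distinct memory states. ∎

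## 4 Playing When Both Players Change Their Minds

In the line-up C|C, each Player $i$ has a single changing agent $a_i$.

**Theorem 2.** *Deciding whether Player 1 wins a* C|C *game is $\mathrm{P}^{\mathrm{NP}}$-complete. Hardness holds for reachability on arenas whose only cycles are the loops at the sinks. Membership holds for parity objectives.*

The lower bound comes first.

**Lemma 3.** *Reachability* C|C *games on such arenas are $\mathrm{P}^{\mathrm{NP}}$-hard.*

*Proof.* We reduce from SNSAT, which is $\mathrm{P}^{\mathrm{NP}}$-complete [9]. Its input is a list of CNF formulas $\varphi_j(z_1,\dots,z_{j-1},X_j)$ for $j=1,\dots,r$. Define bits $\zeta_j$ inductively: $\zeta_j=1$ iff $\varphi_j(\zeta_1,\dots,\zeta_{j-1},X_j)$ is satisfiable. The question is whether $\zeta_r=1$.

Both agents are registers for all the variables. For each $i\in\{1,2\}$ and each $j$, there is a vertex $v_{i,j}$ at which Player $i$ claims that $\zeta_j=1$. From this vertex the game proceeds as follows.

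1. Agent $a_{3-i}$ resets.
2. For each $t<j$, agent $a_i$ chooses a bit $\beta$. Then $\mathrm{challenge}(a_{3-i},z_t,u)$ and $\mathrm{write}(a_{3-i},z_t,\beta)$ follow. Here $u=v_{i,t}$ if $\beta=1$, and $u=v_{3-i,t}$ if $\beta=0$.
3. For each $x\in X_j$, agent $a_i$ chooses a bit $\beta$, and $\mathrm{write}(a_{3-i},x,\beta)$ follows.
4. The gadget $\mathrm{test}(a_i,a_{3-i},\varphi_j)$ is played, with continuation $s_i$.

The arena has polynomial size. Challenges decrease the index $j$, so there are no cycles apart from the sinks.

We show by induction on $j$ that Player $i$ wins from $v_{i,j}$ iff $\zeta_j=1$, whatever the current color sets are. By the induction hypothesis, a challenge to the bit $\beta$ chosen for $z_t$ is won by Player $i$ iff $\beta=\zeta_t$. Each challenge is available, because $\hat z_t$ is used only once after Step 1.

If $\zeta_j=1$, Player $i$ writes the true values $\zeta_t$ and a satisfying assignment to $X_j$. He wins every challenge and passes the test. If $\zeta_j=0$, the other player challenges the first incorrect value of some $z_t$. If there is none, then the stored assignment falsifies $\varphi_j$, and Player $i$ loses the test.

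Taking $v_{1,r}$ as the initial vertex completes the reduction. ∎

### 4.1 Upper bound

Lemma 3 shows that each agent's set can take exponentially many values. The key fact is that the set of the agent that reset most recently comes from a short list. We state it in a form that also allows fixed agents, for use in Section 5.

Suppose that $a_1$ and $a_2$ are changing and that all other agents are fixed. Let $\mathcal L_i$ be the family of sets of $a_i$ that occur in configurations reachable without resets from fresh configurations. By Lemma 1(b), $|\mathcal L_i|\le nB$, and a graph search computes $\mathcal L_i$ in polynomial time.

**Definition 1 (Hubs and phases).** An *$i$-hub* is a configuration in which the set of $a_i$ is full and the set of $a_{3-i}$ belongs to $\mathcal L_{3-i}$. The index $i$ is regarded as part of the hub. An *$i$-phase* is a finite or infinite path that starts at an $i$-hub and contains no reset of $a_{3-i}$. We call Player $i$ its *leader* and the other player its *follower*. A reset of $a_{3-i}$ at the end of an $i$-phase is a *handover*.

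**Lemma 4.** *Throughout an $i$-phase, the set of $a_i$ belongs to $\mathcal L_i$. Consequently, a handover leads to a $(3-i)$-hub, and a phase visits at most $mkn^2B$ distinct configurations.*

*Proof.* Cut the phase at the resets of $a_i$. Each piece contains no resets and starts with the set of $a_i$ full. Replay the edges of a piece from the fresh configuration at its first vertex. The other agents' sets are at least as large as before, so every edge is still available. The sets of $a_i$ are the same as before. They therefore belong to $\mathcal L_i$.

A handover fills the set of $a_{3-i}$ and keeps that of $a_i$, so it leads to a $(3-i)$-hub.

Finally, within a phase there are $n$ vertices and at most $nB$ sets for $a_i$. The other sets only shrink, so together they take at most $mk$ values. ∎

The initial configuration is a 1-hub. Thus every play is a sequence of phases joined by handovers.

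For the rest of this section the line-up is C|C. There are then at most $2n^2B$ hubs, and they can be listed in polynomial time. Exponentially many configurations may lie between the hubs. However, the leader's strategy for a whole phase has a short description.

**Definition 2 (Plans).** A *plan* at a hub $h$ is obtained as follows. Fix one available edge in each configuration of the leader, keep all available edges of the follower, and retain the part that is reachable from $h$, stopping at handovers. We require that every cycle of the plan without a handover is winning for the leader.

An *outcome* of the plan is a pair $(h',q)$ such that some path of the plan from $h$ ends with a handover into the hub $h'$, and $q$ is the largest priority on that path before $h'$.

**Lemma 5.** *Plans have polynomial size. In polynomial time one can check that a given graph is a plan at $h$ and compute its outcomes.*

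*Proof.* Every configuration of a plan, other than the targets of handovers, is the end of a phase from $h$. Pick a color $g$ in the follower's set in this configuration. The follower has not reset, so every edge that the follower took carries $g$. The phase is therefore a prefix of the unique maximal phase from $h$ in which the leader follows the plan and the follower follows $g$. There are at most $k$ such maximal phases. By Lemma 4, they contain at most $mk^2n^2B$ configurations in total. Each of these has at most $|E|$ outgoing edges.

The conditions on edges and reachability are checked directly. To check the cycles, consider each priority $q$ that is losing for the leader. Test whether a configuration of priority $q$ lies on a cycle without handovers whose priorities are all at most $q$. To compute the outcomes, search the plan while recording the largest priority seen. ∎

**The hub game.** We define a game $\mathcal H$ whose nodes are the hubs and two further nodes $t_1,t_2$. In each round, the leader of the current node makes an *offer*, which is a nonempty set of pairs of a node and a priority. The follower picks a pair $(h',q)$ from the offer. Priority $q$ is recorded and the game moves to $h'$.

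The offers at an $i$-hub $h$ are:

- for each plan at $h$, the set of its outcomes together with $(t_i,0)$;
- the set $\{(t_{3-i},0)\}$, by which the leader resigns.

The leader of $t_i$ is Player $i$. The only offer at $t_1$ is $\{(t_1,1)\}$, and the only offer at $t_2$ is $\{(t_2,0)\}$. The recorded priorities determine the winner. By inserting intermediate vertices for offers and pairs, we view $\mathcal H$ as a finite parity game.

**Lemma 6.** *Every hub has the same winner in $\tilde G$ and in $\mathcal H$.*

*Proof.* By determinacy, it suffices to show that if Player $i$ wins from a hub in $\tilde G$, then he wins from it in $\mathcal H$. Let $\sigma$ be his positional winning strategy in $\tilde G$. While playing $\mathcal H$, he maintains a path of $\tilde G$ that is consistent with $\sigma$ and ends at the current hub.

Suppose that he is the leader. He offers the plan given by $\sigma$. Its cycles are winning for him, since each of them can be reached and then repeated forever consistently with $\sigma$. If the follower picks $(t_i,0)$, he wins. Otherwise she picks an outcome, and he appends a path of the plan that witnesses it.

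Suppose that he is the follower. If the leader resigns, he wins. Otherwise, he takes a plan that gives rise to her offer and plays $\sigma$ against it. If no handover occurred, the resulting play would repeat a cycle of her plan forever. It would then be winning for her, which contradicts the choice of $\sigma$. So a handover occurs. He picks the corresponding outcome and appends the path.

If the play of $\mathcal H$ never reaches $t_i$, the maintained path is infinite and consistent with $\sigma$. The recorded priorities are the maxima of its consecutive finite pieces. The largest priority that occurs infinitely often is therefore the same in both plays, and Player $i$ wins. ∎

The game $\mathcal H$ has polynomially many nodes but may have exponentially many offers. We solve it without listing the offers, by discounting as in [7, 15].

Let $N$ be the least power of two that is at least the number of nodes, and put
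$$\delta=\tfrac18N^{-d-2},\qquad \rho(q)=(-1)^{q+1}N^{q-d}\in[-1,1].$$
For a vector $x$ with one coordinate in $[-1,1]$ for each node, and a node $h$ led by Player 1, let
$$f(x)_h=\max_{O\text{ an offer at }h}\ \ \min_{(h',q)\in O}\ \big(\delta\rho(q)+(1-\delta)x_{h'}\big).$$
For nodes led by Player 2, exchange max and min. The map $f$ sends the cube into itself and is a $(1-\delta)$-contraction in the $\ell_\infty$ norm. Let $x^*$ be its unique fixed point.

**Lemma 7.** *If Player 1 wins $\mathcal H$ from $h$, then $x^*_h>\delta$. Otherwise $x^*_h<-\delta$.*

*Proof.* Suppose that Player 1 wins. Let him use a positional winning strategy, and let Player 2 positionally choose minimizers in the expressions for $f(x^*)$. Let $h=h_0,h_1,\dots$ and $q_0,q_1,\dots$ be the resulting nodes and priorities. In every round,
$$x^*_{h_t}\ \ge\ \delta\rho(q_t)+(1-\delta)x^*_{h_{t+1}}.\tag{1}$$

After $s<N$ rounds, the play enters a cycle of $\ell\le N$ rounds whose largest priority is odd. The term of that priority outweighs all terms of smaller priority together, and all terms are integer multiples of $N^{-d}$. Hence the sum of $\rho$ over the cycle is at least $N^{-d}=8N^2\delta$. Since $1-(1-\delta)^j\le N\delta$ for $j\le N$, we get
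$$\sum_{j<\ell}(1-\delta)^j\rho(q_{s+j})\ \ge\ 7N^2\delta.$$
Applying (1) around the cycle gives
$$x^*_{h_s}\ \ge\ \frac{7N^2\delta^2}{1-(1-\delta)^\ell}\ \ge\ 7N\delta.$$

Inequality (1) also implies $x^*_{h_t}\ge x^*_{h_{t+1}}-2\delta$. Therefore $x^*_h\ge5N\delta>\delta$. The case in which Player 2 wins is symmetric. ∎

When the number of priorities is unbounded, we use the following result.

**Fact (OpenAI; see [6, Theorem 4.1]).** *Given an evaluation oracle for a $(1-\delta)$-contraction $f$ of a cube $[-1,1]^D$ in the $\ell_\infty$ norm, a point $x$ with $\|f(x)-x\|_\infty\le\varepsilon$ can be computed in time polynomial in $D$, $\log(1/\delta)$, and $\log(1/\varepsilon)$.*

**Lemma 8.** *Parity* C|C *games are in $\mathrm{P}^{\mathrm{NP}}$.*

*Proof.* We first evaluate $f$ exactly at a rational point $x$, using an NP oracle. The coordinate $f(x)_h$ is one of the at most $N(d+1)$ numbers $\delta\rho(q)+(1-\delta)x_{h'}$. Suppose that Player 1 leads at $h$. For each such number $\theta$, we ask whether there is an offer at $h$ all of whose pairs have value at least $\theta$. By Lemma 5, this is an NP query. The largest $\theta$ with a positive answer is $f(x)_h$. Nodes led by Player 2 are handled symmetrically.

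Next, we find $x$ with $\|x-x^*\|_\infty\le\delta$. If $d$ is a constant, then $1/\delta$ is polynomial, and it suffices to iterate $f$ from the zero vector $\lceil\delta^{-1}\ln\delta^{-1}\rceil$ times. Each iteration adds only $O(\log(1/\delta))$ bits to each coordinate.

For arbitrary $d$, the quantity $\log(1/\delta)$ is polynomial. We apply the Fact with $\varepsilon=\delta^2$ and obtain $\|x-x^*\|_\infty\le\varepsilon/\delta=\delta$.

By Lemmas 6 and 7, the sign of $x$ at the initial hub identifies the winner. ∎

Lemmas 3 and 8 prove Theorem 2.

## 5 Variants

We now treat all other line-ups. Unrestricted agents of the same team can be merged into one. Fixed agents of the same team can also be merged: the new colors are tuples, and each edge constrains the coordinate of its original owner. This is a polynomial transformation because the line-up is fixed. We may therefore assume that the line-up is *reduced*, meaning that each team has at most one U and at most one F.

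**Theorem 3.** *Fix a reduced line-up. Deciding whether Player 1 wins a parity game has the following complexity.*

1. *If no agent is active, the problem is in P.*
2. *If only Team 1 has an active agent, it is NP-complete. If only Team 2 has one, it is coNP-complete.*
3. *For* U|U *it is in P, for* U|C *it is NP-complete, for* C|U *it is coNP-complete, and for* C|C *it is $\mathrm{P}^{\mathrm{NP}}$-complete.*
4. *Suppose that both teams have an active agent and that there are at least three agents. If at least three agents are active and at least two are changing, the problem is EXPTIME-complete. Otherwise it is PSPACE-complete.*

*All hardness claims hold for reachability.*

Two more upper bounds are needed.

### 5.1 An arbitrary team against a fixed opponent

When Player 1 has restricted agents, he must keep enough of their colors alive to answer every later move of the opponent. We show that a short certificate exists nevertheless.

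**Lemma 9.** *If Team 2 consists of one fixed agent $b$, then the problem is in NP for every Team 1.*

*Proof.* Call a configuration *branching* if it belongs to $b$ and has at least two available edges. Call a path *quiet* if none of its configurations, except possibly the last, is branching. Player 1 can enforce any quiet path. Along such a path $L_b$ is constant, and each edge $e$ of $b$ satisfies $L_b\subseteq l(e)$.

Write $c''\succeq c'$ if the two configurations have the same vertex and the same set for $b$, and every set of Team 1 in $c''$ contains the corresponding set in $c'$. If Player 1 wins from $c'$, then he wins from $c''$ by making the same moves. Indeed, his edges remain available, the available edges of $b$ are the same, and every move preserves $\succeq$.

We claim that the following can be decided in polynomial time for given configurations $c$ and $c'$:

(i) some quiet path from $c$ ends in a configuration $c''\succeq c'$;

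(ii) some infinite quiet path from $c$ is winning for Player 1.

Let $L_a$ and $L'_a$ denote the sets in $c$ and $c'$. For (i) we first check that $L_b=L'_b$. We then build a graph on the tuples $\langle v,(M_a)_a\rangle$, where $a$ ranges over the restricted agents of Team 1, and $M_a$ is either a singleton or $L'_a$. There are at most $n(k+1)^m$ tuples. An edge $e$ of the arena can be followed in these cases:

- $e$ belongs to an unrestricted agent;
- $e$ belongs to $b$ and $L_b\subseteq l(e)$;
- $e$ is a colored edge of $a$ and $M_a\subseteq l(e)$;
- $e$ is a reset edge of $a$.

In the last case $M_a$ may be replaced by any allowed value. Apart from this, the sets do not change. The *initial* tuples are those at the vertex of $c$ with $M_a\subseteq L_a$ for all $a$.

A path from an initial tuple gives a quiet path from $c$ along which the actual set of $a$ always contains $M_a$.

Conversely, take a quiet path from $c$, and for each $a$ cut it at the resets of $a$. On each piece, finite or infinite, the set of $a$ is nonempty and only shrinks. Some color thus survives the whole piece, and we take it as the singleton $M_a$. If the path ends in $c''\succeq c'$, we take $M_a=L'_a$ on the last piece instead. This gives a path from an initial tuple.

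So (i) holds iff the tuple corresponding to $c'$ is reachable from an initial tuple. Using singletons only, (ii) holds iff a cycle with odd largest priority is reachable from an initial tuple. This proves the claim.

A *certificate* for $c$ is either a leaf, if (ii) holds, or a branching configuration $c'$ that satisfies (i), together with certificates for all successors of $c'$. These successors partition $L_b$ into at least two nonempty parts. As in [1], the certificate is therefore a tree with at most $2k-1$ nodes. By the claim, it can be checked in polynomial time.

If $c$ has a certificate, then Player 1 wins from $c$, by induction on the certificate and monotonicity under $\succeq$. Conversely, follow a winning strategy from $c$. If no branching configuration occurs, then (ii) holds. Otherwise the first one satisfies (i), and all its successors are winning. They have certificates by induction on $|L_b|$. ∎

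### 5.2 Line-ups with short simple paths

**Lemma 10.** *The problem is in PSPACE if at most one agent is changing. It is also in PSPACE if each team has exactly one changing agent and all other agents are fixed.*

*Proof.* We first show that every simple path of $\tilde G$ from the initial configuration has polynomial length. This is clear if $m=0$. Otherwise, note that along any path the sets of the fixed agents jointly take at most $mk$ values.

Suppose that at most one agent is changing. After a reset its set is full, so the resets on a path lead to at most $mkn$ distinct configurations. A simple path therefore has at most $mkn$ resets. Lemma 1(a) bounds the length of the pieces between them.

In the second case, cut the path into phases. The path can meet at most $2n^2B\cdot mk$ hubs, and on a simple path the phases start at distinct hubs. Lemma 4 bounds the length of each phase.

Now, as in [4], stop the game at the first repeated configuration, and let the largest priority on the resulting cycle decide the winner. A positional winning strategy in $\tilde G$ closes only winning cycles, so it also wins the stopped game. The two games thus have the same winner. The stopped game has polynomial depth, so it can be solved in alternating polynomial time, which is PSPACE [3]. ∎

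### 5.3 Completing the classification

*Proof of Theorem 3.* A changing agent can act as a fixed agent by having no reset edges, and as an unrestricted agent by making free choices. Superfluous agents can be left without vertices.

We recall the two lower bounds of [1] in terms of our gadgets. Consider U|UF and a quantified Boolean formula with CNF matrix $\varphi$. In the order of the quantifiers, the unrestricted agent of Player 1 chooses the existential variables, and that of Player 2 chooses the universal ones. Each value is written into the fixed agent. Player 1 then has to pass the test for $\varphi$, which continues to $s_1$. He wins iff the formula is true, so U|UF is PSPACE-hard. Without universal variables, the same construction shows that U|F is NP-hard.

*Item 1.* The line-up is F|F, which is in P by [1, Section 6.2].

*Item 2.* If only Team 1 has an active agent, the line-up simulates U|F, and Lemma 9 gives membership in NP. The other case follows by duality.

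*Item 3.* The line-up U|U is ordinary parity games. These reduce to discounted games [7, 15] and are in P by the Fact.

The line-up U|C simulates U|F. For membership in NP, Proposition 1(a) with $m=1$ shows that a positional strategy of Player 1 reaches only polynomially many configurations. We guess this part of $\tilde G$ and check that it is closed under the opponent's moves and that all its cycles are winning. Duality gives C|U, and C|C is Theorem 2.

*Item 4.* The EXPTIME-complete cases are Theorem 1. In every other case, either at most one agent is changing, or the only active agents are two changing agents on opposite teams. Lemma 10 gives membership in PSPACE.

For hardness, some team has at least two agents, and by duality we may assume that it is Team 2. This team has an active agent and at most one unrestricted agent. It therefore contains an active agent and a different restricted agent. So the line-up simulates U|UF. ∎

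## 6 Discussion

Table 1 shows exactly where the NP bound of [1] ends, assuming that NP differs from coNP. The bound holds when Player 2 has only fixed agents, and when an unrestricted Player 1 faces a single agent. It fails for every other reduced line-up.

The hardest cases have a common explanation. Our simulation of an exponentially long computation uses one agent to hold the current position, a second to receive the next position, and a third to do the copying. In the symmetric game, an agent that does the copying erases its own contents. This is what keeps that game in $\mathrm{P}^{\mathrm{NP}}$.

Two questions remain open. First, the exponents in Lemmas 1 and 9 grow with the number of agents, and we do not know the parameterized complexity with respect to this number. Second, our reductions let the controller decide which vertices the opponents visit, whereas warehouse robots move largely independently of each other. It would be useful to find a measure of this interaction under which games against several changing opponents become tractable.
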